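# A CLASSIFICATION OF DISSIPATIVE SEPARABLE LAWS WITH LIPSCHITZ RESOLVENTS THAT ADMIT OPTIMAL MATRIX-VECTOR ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems that couple a symmetric matrix, whose spectrum lies in a given positive interval, with a separable law and with linear equality constraints of bounded norm. An algorithm is *optimal* if it reaches each fixed relative residual with a number of matrix-vector multiplications independent of the dimension. We determine when such an algorithm exists, for every dissipative law whose resolvents are single-valued and Lipschitz for steplengths up to the reciprocal of the upper spectral bound. It exists if and only if the law has a potential or becomes monotone after a shift by the lower spectral bound. Without equality constraints, the second alternative is replaced by a circle condition. In all other cases, there is a fixed tolerance for which deterministic algorithms need a number of multiplications proportional to the dimension, and no randomized algorithm is optimal.

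**Key words.** separable law, bounded spectrum, matrix-vector complexity, lower bounds, optimality

**AMS subject classifications.** 65K15, 65Y20, 90C33, 90C60

## 1. Introduction.

Let $0<a_{\min}<a_{\max}$, and let a set $\mathcal G\subseteq\mathbb R^d\times\mathbb R^d$, called the *law*, be given. We consider the problem of finding $x$, $y$, and $\lambda$ such that

$$Ax-b+y+C^\top\lambda=0,\qquad Cx=0,\qquad y_0=0,\qquad (x_i,y_i)\in\mathcal G,\quad i=1,\dots,m_I. \tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric with its spectrum in $[a_{\min},a_{\max}]$, and $\|C\|\le1$. The vectors $x,y\in\mathbb R^n$ are split into segments, and the possibly empty segment $x_0$ collects the free variables.

If $\mathcal G$ is the normal cone of a convex set, then (1.1) is the KKT system of a quadratic program with separable convex and linear equality constraints. Building on [6, 10], Dostál and Kučera [5] proved that this program can be solved to any fixed relative tolerance by $O(1)$ matrix-vector multiplications; see also [4]. Multiplications are the relevant measure because domain decomposition methods do not assemble $A$. The result underlies scalable solvers for contact with given friction. However, many interface laws, including Coulomb friction and softening cohesive laws, are not convex constraints.

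Our goal is to identify the laws for which optimality can be achieved by any algorithm. We assume that $x^\top y\ge0$ on $\mathcal G$, and that the counterpart of the projection is single-valued and Lipschitz for steplengths in $(0,a_{\max}^{-1}]$. We call $\mathcal G$ *variational* if $\mathcal G+aI$ is the subdifferential of a proper closed convex function for some $a>0$. Denoting by $(\Delta x,\Delta y)$ the difference of two arbitrary points of $\mathcal G$, we introduce the *monotonicity condition*

$$\Delta x^\top(\Delta y+a_{\min}\Delta x)\ge0 \tag{1.2}$$

and the weaker *circle condition*

$$(\Delta y+a_{\min}\Delta x)^\top(\Delta y+a_{\max}\Delta x)\ge0. \tag{1.3}$$

Under these assumptions we prove the following.

- An optimal algorithm for (1.1) exists if and only if $\mathcal G$ is variational or satisfies (1.2).
- Without equality constraints, it exists if and only if $\mathcal G$ is variational or satisfies (1.3).
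- In the remaining cases, deterministic algorithms need $\Omega(n)$ multiplications at some fixed tolerance. Up to a constant, this is the cost of recovering the matrices.

The convex constraints of [5] are both monotone and variational. Thus either property suffices, and one of them is necessary.

The sufficiency proofs combine known tools. Condition (1.3) is the incremental circle condition of feedback theory [20] and an instance of the semimonotonicity used in [7]. For variational laws we use the classical descent property of the proximal gradient method [8]. Smallness conditions that ensure uniqueness are known for discrete Coulomb friction [12] and, with sharp constants, for quasi-variational inequalities with translated sets [19].

The main contribution is the necessity. The lower bounds for fixed points in [9, 15] (see also [3]) hide a specially designed nonlinear map in an oracle. The matrix-vector lower bounds in [2, 16] concern linear systems and eigenvectors. In our setting the nonlinearity is prescribed, has a fixed dimension, and is completely known. Only well-conditioned linear data are hidden. We are not aware of an earlier classification in this setting.

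We write $\|\cdot\|$ for the Euclidean and the induced matrix norm. Maps defined on segments or scalars act on longer vectors segment by segment. Hoeffding's inequality and the usual bounds on nets and on norms of Gaussian matrices can be found in [18].

Section 2 contains the definitions, and section 3 gives the algorithms. In sections 4 and 5 we prove lower bounds for an auxiliary fixed point problem. Section 6 embeds that problem into (1.1). The main theorems are in section 7, and section 8 applies them to particular laws.

## 2. Admissible laws and optimality.

We call $a>0$ *regular* if the inclusion $z\in ax+\mathcal G(x)$ has exactly one solution $x=P_a(z)$ for each $z\in\mathbb R^d$, and $P_a$ is Lipschitz. Its least Lipschitz constant is denoted by $L_a$. On the free variables we put $P_a(z)=z/a$.

**Definition 2.1.** *The law $\mathcal G$ is* admissible *if $x^\top y\ge0$ for all $(x,y)\in\mathcal G$ and every $a\ge a_{\max}$ is regular.*

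From now on $\mathcal G$ is admissible. If $x=P_a(z)$, then $a\|x\|^2\le x^\top z$, so that

$$\|P_a(z)\|\le\|z\|/a. \tag{2.1}$$

Let $\mathcal P$ be the class of all problems (1.1) with given $\mathcal G$, $a_{\min}$, and $a_{\max}$. Let $\mathcal P_0$ be its subclass without equality constraints. We call $x$ an *$\varepsilon$-solution* if there are $y$ and $\lambda$ with $y_0=0$, $(x_i,y_i)\in\mathcal G$, and

$$\|Ax-b+y+C^\top\lambda\|\le\varepsilon\|b\|,\qquad\|Cx\|\le\varepsilon\|b\|.$$

The stopping criterion of [5] has this form, up to a constant factor.

An algorithm knows $\mathcal G$, the spectral bounds, the segments, $b$, and $\varepsilon$. It may perform arbitrary Borel measurable computations, but it accesses the matrices only through the products $Av$, $Cv$, and $C^\top v$.

**Definition 2.2.** *An algorithm is* optimal *for a class if for each $\varepsilon\in(0,1)$ there is $T$ such that it finds an $\varepsilon$-solution of every problem in the class with at most $T$ products. A randomized algorithm must succeed on every problem with probability at least $1/2$.*

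Put $\bar a=(a_{\max}+a_{\min})/2$, $R=(a_{\max}-a_{\min})/2$, and $u=\Delta y+a_{\min}\Delta x$. The left-hand side of (1.3) equals

$$\|\Delta y+\bar a\Delta x\|^2-R^2\|\Delta x\|^2=\|u\|^2+2R\,\Delta x^\top u. \tag{2.2}$$

In particular, (1.2) holds if and only if (1.3) holds for arbitrarily large $a_{\max}$.

**Lemma 2.3.** (i) *If (1.3) holds, then $\bar a$ is regular and $RL_{\bar a}\le1$.*

(ii) *If (1.3) fails, then there is an interval $[a-R',a+R']\subseteq[a_{\min},a_{\max}]$ such that all numbers in $[a,\infty)$ are regular and $R'L_a>1$.*

*Proof.* Let $a$ be regular. The inclusion $z\in a'x+\mathcal G(x)$ is equivalent to $x=P_a(z+(a-a')x)$. By the contraction principle, $a'>0$ is regular whenever $|a'-a|L_a<1$. The regular numbers therefore form an open set. Let $(a_*,\infty)$ be its unbounded component, so that $a_*<a_{\max}$.

If $a_*<\bar a$, then (2.2) shows that (1.3) is equivalent to $RL_{\bar a}\le1$. Both statements follow.

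If $a_*\ge\bar a$, then $a_*$ is not regular, so $L_a\ge1/(a-a_*)$ for $a>a_*$. Choose $a$ with $0<a-a_*<R':=a_{\max}-a$. The conclusion of (ii) then holds. Moreover, (1.3) fails, since it would give

$$\|\Delta y+a\Delta x\|\ge(R-a+\bar a)\|\Delta x\|=R'\|\Delta x\|,$$

that is, $R'L_a\le1$. ∎

**Lemma 2.4.** *Let all numbers in $[a,\infty)$ be regular. If the Jacobian $P_a'$ is symmetric wherever it exists, then $\mathcal G$ is variational.*

*Proof.* Suppose that $P_a'(z)e=-se$ with $s>0$ and $e\ne0$. The points of $\mathcal G$ corresponding to $z+te$ and $z$ satisfy $\Delta x=-ste+o(t)$ and $\Delta y+a\Delta x=te$. Hence $\Delta y+(a+1/s)\Delta x=o(t)$, which contradicts the regularity of $a+1/s$.

Thus $P_a'$ is symmetric positive semidefinite almost everywhere. By mollification, $P_a=\nabla\Phi$ with $\Phi$ convex, so that $\mathcal G+aI=\partial\Phi^*$. ∎

## 3. Optimal algorithms.

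The following iteration for $\mathcal P_0$ generalizes the gradient projection.

**Algorithm 3.1.** *Given a regular $a$ and weights $\omega_k$, set $x^0=0$ and*

$$\hat x^k=P_a\big(b+(aI-A)x^k\big),\qquad x^{k+1}=\omega_k\hat x^k.$$

The vectors $\hat x^k$ and $y^k=b+(aI-A)x^k-a\hat x^k$ satisfy the law, and

$$A\hat x^k-b+y^k=(aI-A)(x^k-\hat x^k). \tag{3.1}$$

Each step, including the evaluation of (3.1), needs only the product $A\hat x^k$.

**Theorem 3.1.** *There are deterministic algorithms that find an $\varepsilon$-solution*

(i) *in $\mathcal P_0$ with $O(\varepsilon^{-1})$ products if (1.3) holds;*

(ii) *in $\mathcal P_0$ with $O(\varepsilon^{-2})$ products if $\mathcal G$ is variational;*

(iii) *in $\mathcal P$ with $O(\varepsilon^{-3})$ products if (1.2) holds, and with $O(\varepsilon^{-4})$ products if $\mathcal G$ is variational.*

*The constants depend only on $\mathcal G$, $a_{\min}$, and $a_{\max}$.*

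*Proof.* (i) Take $a=\bar a$ and $\omega_k=(k+1)/(k+2)$. The map $x^k\mapsto\hat x^k$ is nonexpansive by Lemma 2.3. By (2.1), it preserves the ball of radius $\|b\|/a_{\min}$, so it has a fixed point $x^*$ there. Algorithm 3.1 is now Halpern's iteration. For any nonexpansive map with a fixed point $x^*$, this iteration satisfies $\|x^k-\hat x^k\|\le2\|x^0-x^*\|/(k+1)$; see [11]. The norm of (3.1) is therefore at most $a_{\max}\|b\|/(a_{\min}(k+1))$.

(ii) Take $\omega_k=1$ and $a\ge2a_{\max}$ so large that $\mathcal G+aI=\partial h$ with $h$ convex. Since $0\in\partial h(0)$, we may assume $h(0)=h^*(0)=0$. From $\nabla h^*=P_a$ and (2.1) we get $h^*(z)\le\|z\|^2/(2a)$. Hence $f=h-\frac a2\|\cdot\|^2$ is nonnegative, and

$$V(x)=\tfrac12x^\top Ax-b^\top x+\sum_{i\ge1}f(x_i)\ge-\frac{\|b\|^2}{2a_{\min}},\qquad V(0)=0.$$

The iterate $x^{k+1}$ minimizes the convex function

$$\sum_{i\ge1}f(x_i)+(Ax^k-b)^\top x+\frac a2\|x-x^k\|^2.$$

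Comparing with $x=x^k$ gives $V(x^{k+1})\le V(x^k)-\frac a4\|x^{k+1}-x^k\|^2$. Thus one of the first $k$ residuals (3.1) has squared norm at most $2a\|b\|^2/(a_{\min}k)$.

(iii) Put $\rho=1/(a_{\min}\varepsilon^2)$ and apply (i) or (ii) to $A+\rho C^\top C$, whose spectrum lies in $[a_{\min},a_{\max}+\rho]$. This is legitimate by (2.2) and costs the stated number of products. The resulting $x$ satisfies the first required inequality with $\lambda=\rho Cx$. Multiplying the residual by $x$ and using $x^\top y\ge0$, we obtain

$$\rho\|Cx\|^2\le2\|b\|\|x\|-a_{\min}\|x\|^2\le\|b\|^2/a_{\min}.$$

Hence $\|Cx\|\le\varepsilon\|b\|$. ∎

## 4. An auxiliary fixed point problem.

In this section and the next, $\sigma:\mathbb R\to\mathbb R$ is any bounded odd function with a Lipschitz constant $\ell$ and with $\sigma'(0)=2$. All constants depend only on $\sigma$, unless stated otherwise. On $\mathbb R^m$ we use the inner product $\langle u,v\rangle_m=u^\top v/m$ and its norm $\|\cdot\|_m$. We study the equation

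$$w=\psi(Mw),\qquad\psi=\sigma+\beta,$$

where $M\in\mathbb R^{m\times m}$ need not be symmetric and $\beta>0$ is chosen below.

In infinite dimensions, Lipschitz self-maps of a ball may lack approximate fixed points [13]. We show that a similar obstruction holds on the subspaces that an algorithm can explore. The correlation functions we use are familiar from the theory of random networks [17].

Let $\xi,\xi'$ be independent standard normal variables. For $r\ge0$ and $0\le\tau\le1$, let $S_\tau(r)$ be the $L^2$-norm of

$$\mathbb E\big[\psi(r\sqrt\tau\,\xi+r\sqrt{1-\tau}\,\xi')\mid\xi\big].$$

It is continuous in $r$. Let $s_k(r)$ be the coefficients of $\sigma(r\xi)$ in the orthonormal Hermite basis. They vanish for even $k$, and Mehler's formula gives

$$S_\tau(r)^2=\beta^2+U_\tau(r),\qquad U_\tau(r)=\sum_{k\text{ odd}}s_k(r)^2\tau^k.$$

**Lemma 4.1.** *There are $\beta,\delta_0\in(0,1]$ such that for all $r\ge0$*

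$$\max\big\{|S_1(r)-r|,\ r/\sqrt2-S_{1/2}(r)\big\}\ge\delta_0. \tag{4.1}$$

*Proof.* By dominated convergence, $U_1(r)/r^2\to4$ as $r\to0$. Choose $r_0\in(0,1)$ so that $U_1(r)\ge r^2$ on $[0,r_0]$.

Since $\sigma$ is not linear, for each $r>0$ some $s_k(r)$ with $k\ge3$ is nonzero. Hence $U_1/2-U_{1/2}$ has a positive minimum $\Delta$ on $[r_0,\|\sigma\|_\infty+1]$. Choose $\beta\in(0,1]$ with $\beta^2\le\Delta$.

If $S_1(r)=r$, then $r$ belongs to this interval, and

$$r^2/2-S_{1/2}(r)^2=U_1(r)/2-U_{1/2}(r)-\beta^2/2>0.$$

Thus the left-hand side of (4.1) is everywhere positive. It is also continuous and tends to infinity with $r$. ∎

We fix this $\beta$ and put $\delta_1=\delta_0/4$ and $B=\|\psi\|_\infty+2$.

**Lemma 4.2.** *There is $c_0>0$ with the following property. Let $1\le t\le c_0m$, and let $\mathcal A_0\subseteq\dots\subseteq\mathcal A_t$ be a filtration. For $j=1,\dots,t$, let $g_j\sim N(0,I_m)$ be $\mathcal A_j$-measurable and independent of $\mathcal A_{j-1}$. Let $v_1,\dots,v_t$ be orthonormal in $\langle\cdot,\cdot\rangle_m$, with $v_j$ measurable with respect to $\mathcal A_{j-1}$. Then, with probability at least $1-5e^{-c_0m}$, all $c\in\mathbb R^t$ satisfy*

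$$\Big\|\sum_jc_jg_j\Big\|_m\le2\|c\|,\qquad\Big\|\sum_jc_jv_j-\psi\Big(\sum_jc_jg_j\Big)\Big\|_m\ge\delta_1. \tag{4.2}$$

*Proof.* First fix $c\ne0$. Put $r=\|c\|$, $w=\sum c_jv_j$, $g=\sum c_jg_j$, and $D=\|w-\psi(g)\|_m$. Let $k$ be the least index with $\sum_{j\le k}c_j^2\ge r^2/2$, and define

$$w'=\sum_{j\le k}c_jv_j,\qquad\bar\psi=\mathbb E[\psi(g)\mid\mathcal A_{k-1}].$$

The entries of $\psi(g)$ are independent and bounded, with second moment $S_1(r)^2$. The entries of $\bar\psi$ are independent and bounded, with second moment $S_\tau(r)^2$ for some $\tau<1/2$. Given $\mathcal A_{k-1}$, the vector $w'$ is fixed, while the entries of $\psi(g)-\bar\psi$ are independent, centered, and bounded.

By Hoeffding's inequality, there is $c'>0$ such that, with probability at least $1-4e^{-c'm}$,

$$\big|\|\psi(g)\|_m-S_1(r)\big|\le\delta_1,\qquad\|\bar\psi\|_m\le S_{1/2}(r)+\delta_1,\qquad\langle w',\psi(g)-\bar\psi\rangle_m\le\delta_1\|w'\|_m.$$

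The first inequality gives $D\ge|S_1(r)-r|-\delta_1$. The other two give

$$\|w'\|_m^2=\langle w',w\rangle_m\le\|w'\|_m\big(D+S_{1/2}(r)+2\delta_1\big),$$

so that $D\ge r/\sqrt2-S_{1/2}(r)-2\delta_1$. Hence $D\ge2\delta_1$ by (4.1).

For $t\le m/4$, the first inequality in (4.2) holds for all $c$ with probability at least $1-e^{-m/8}$. On this event, $D$ is $(1+2\ell)$-Lipschitz in $c$. The ball $\|c\|\le B$ has a $\delta_1/(1+2\ell)$-net consisting of $e^{O(t)}$ nonzero points. For small $c_0$, a union bound proves (4.2) on this ball. Outside it, $D\ge\|c\|-\|\psi\|_\infty\ge2$. ∎

## 5. Lower bounds for the auxiliary problem.

Put $\delta_*=\delta_1/8$. Given access to products with $M$ and $M^\top$, where $\|M\|\le3$, the task is to find $w$ such that

$$\|w-\psi(Mw)\|_m\le\delta_*. \tag{5.1}$$

The first bound uses a resisting oracle in the sense of [14].

**Theorem 5.1.** *There is $c_*>0$ such that, for all large $m$, every deterministic algorithm for (5.1) needs more than $c_*m$ products for some $M$ with $\|M\|\le3$.*

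*Proof.* Run the algorithm for at most $T=\lfloor c_*m\rfloor$ products, and append the product of $M$ with its output $w$. We answer all requests using a matrix $m^{-1}\sum_j\hat g_jv_j^\top$, which is initially zero and is extended as follows.

Suppose that $M$ is to be applied to a vector outside the span of the existing $v_j$. Orthonormalize this vector to get the next $v_j$, draw a fresh $g_j\sim N(0,I_m)$, and put $\hat g_j=g_j-\Pi_jg_j$. Here $\Pi_j$ is the orthogonal projection onto the span of the vectors to which $M^\top$ has been applied so far. The new term changes none of the previous answers. After adding dummy requests, we obtain a final matrix $M$ with $t=T+1$ terms.

Lemma 4.2 applies to the filtration generated by the $g_j$. It remains to estimate the effect of the projections.

Let $u_1,u_2,\dots$ be the Euclidean orthonormalization of the successive vectors submitted to $M^\top$, so that $\Pi_j=\sum_{i\le n_j}u_iu_i^\top$. Define $Z\in\mathbb R^{t\times t}$ by $Z_{ij}=u_i^\top g_j$ for $i\le n_j$ and by $Z_{ij}=0$ otherwise. Then $\|\sum c_j\Pi_jg_j\|=\|Zc\|$.

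For fixed unit vectors $c,\tilde c$, the quantity $\tilde c^\top Zc$ is a sum over $j$ of conditionally centered Gaussian terms with conditional variances at most $c_j^2$. It therefore exceeds $s$ with probability at most $e^{-s^2/2}$. Two $1/4$-nets of the unit sphere give

$$\mathbb P(\|Z\|>2s)\le81^te^{-s^2/2}.$$

Take $2s=\delta'\sqrt m$, where $\delta'=\min\{1,\delta_1/(2\ell B)\}$. For small $c_*$ and large $m$, some realization satisfies both (4.2) and $\|Z\|\le\delta'\sqrt m$. For this realization $\|M\|\le3$.

Write $w=\sum c_jv_j$. If (5.1) held, then $\|c\|\le B$, and therefore

$$\|w-\psi(Mw)\|_m\ge\delta_1-\ell\delta'B\ge\delta_1/2>\delta_*,$$

a contradiction. ∎

Against a randomized algorithm, the matrix must be drawn in advance. As in [16], we hide a matrix of low rank by Gaussian noise.

**Theorem 5.2.** *For each fixed $T$, there are random matrices $M\in\mathbb R^{m\times m}$ with $\mathbb P(\|M\|\le3)\to1$ such that every randomized algorithm using at most $T$ products achieves (5.1) with probability tending to zero as $m\to\infty$.*

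*Proof.* (a) *Construction.* Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables. We define integers $k_l$, the $\sigma$-fields $\mathcal B_l$ generated by $\gamma_1,\dots,\gamma_{k_l}$, and finite-dimensional spaces $H_l$ of random variables. Let $k_0=0$, let $H_0$ consist of the constants, and put $k_{l+1}=k_l+\dim H_l$.

For $1\le l\le T+1$, consider the bounded random variables

$$\mathbb E[\psi(c^\top\gamma)\mid\mathcal B_l]-\mathbb E[\psi(c^\top\gamma)\mid\mathcal B_{l-1}],$$

where $c$ is finitely supported and $\|c\|\le B$. They form a compact subset of $L^2$, since they depend continuously on $c_1,\dots,c_{k_l}$ and on the norm of the rest of $c$. Let $H_l\ne\{0\}$ be spanned by a finite $\delta_*/(T+1)$-net of this set. By telescoping,

$$\operatorname{dist}_{L^2}\big(\psi(c^\top\gamma),H_0\oplus\dots\oplus H_{T+1}\big)\le\delta_*\quad\text{for }c\in\mathbb R^{k_{T+1}},\ \|c\|\le B. \tag{5.2}$$

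Let $h_j$, $k_l<j\le k_{l+1}$, be an orthonormal basis of $H_l$, and put $t=k_{T+2}$. Each $h_j$ is a bounded function of $\gamma_1,\dots,\gamma_{j-1}$. Take $m$ independent copies of the whole family, and let $g_j,v_j\in\mathbb R^m$ collect the copies of $\gamma_j,h_j$. Define

$$M^{(l)}=\frac1m\sum_{j\le k_l}g_jv_j^\top,\qquad M_0=M^{(T+2)},\qquad M=M_0+\eta W.$$

Here $W$ is independent of the other variables and has independent $N(0,1/m)$ entries, and $\eta=\min\{1/2,\delta_*/(3\ell B)\}$.

The number $t$ does not depend on $m$. Thus the Gram matrices of the $g_j$ and of the $v_j$ in $\langle\cdot,\cdot\rangle_m$ tend to $I$ in probability. With probability tending to one, $\|W\|\le3$, $\|M\|\le3$, and (5.1) implies

$$\|w-\psi(M_0w)\|_m\le2\delta_*. \tag{5.3}$$

(b) *Noisy products.* We may assume that each vector $x$ submitted to $M$ has $\|x\|_m=1$ and is orthogonal to those submitted to $M$ before. Let $\Pi$ project onto the span of the vectors already submitted to $M^\top$. Then $\Pi Mx$ is known. Given $M_0$ and the past, $(I-\Pi)Wx$ has the distribution of $(I-\Pi)g$ with a fresh $g\sim N(0,I_m)$. This is the usual conditioning property of Gaussian matrices, which follows by induction from orthogonal invariance; cf. [1]. The same argument applies to $M^\top$.

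It therefore suffices to show that (5.3) is unlikely for algorithms that receive $T$ answers of the form $M_0x+\eta g$ or $M_0^\top x+\eta g$, with $\|x\|_m=1$ and fresh noise. We call this the *true* experiment. In the *truncated* experiment, the $l$th answer uses $M^{(l)}$ instead of $M_0$.

(c) *The truncated experiment.* The $l$th request $x$ depends only on $g_1,\dots,g_{k_{l-1}}$ and on independent randomness. Given these data, for $j>k_l$, the entries of $g_j$ are independent and centered with bounded variances, and so are those of $v_j$. By Chebyshev's inequality,

$$\sqrt m\,\langle g_j,x\rangle_m\ \text{ and }\ \sqrt m\,\langle v_j,x\rangle_m\ \text{ are bounded in probability for }j>k_l. \tag{5.4}$$

This also applies to the normalized output, with $l=T+1$.

Suppose that the output satisfies (5.3), so that $\|w\|_m\le B-1$. Put $c_j=\langle v_j,w\rangle_m$, and let $o(1)$ denote terms tending to zero in probability. Then $M_0w=\sum c_jg_j$ and $\|c\|\le B-1+o(1)$. By (5.4), $c_j=o(1)$ for $j>k_{T+1}$. Hence $w$ is within $2\delta_*+o(1)$ of $\psi(\sum_{j\le k_{T+1}}c_jg_j)$.

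By (5.2) and the law of large numbers, the latter vector is within $\delta_*+o(1)$ of the span of the $v_j$. This holds uniformly for $\|c\|\le B$, by Lipschitz continuity and finite nets. Consequently $\|w-\sum c_jv_j\|_m\le3\delta_*+o(1)$, and

$$\Big\|\sum_jc_jv_j-\psi\Big(\sum_jc_jg_j\Big)\Big\|_m\le5\delta_*+o(1).$$

The Gram–Schmidt process changes each $v_j$ by $o(1)$ and keeps it a function of $g_1,\dots,g_{j-1}$. Since $5\delta_*<\delta_1$, Lemma 4.2 shows that the probability of (5.3) tends to zero in the truncated experiment.

(d) *Comparison.* Consider events determined by $g_1,\dots,g_t$, the random seed, and the first $l$ answers. We prove by induction on $l$ that if their probabilities tend to zero in the truncated experiment, then they do so in the true one. For $l=0$, the two distributions coincide.

Fix all these data except the $l$th answer. In both experiments, this answer is Gaussian with covariance $\eta^2I$. Let $\Delta$ be the difference of the two means. By (5.4), $\|\Delta\|$ is bounded in probability in the truncated experiment. By the Cauchy–Schwarz inequality, the true and truncated conditional probabilities $p,q$ of an event satisfy

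$$p\le\exp\big(\|\Delta\|^2/(2\eta^2)\big)\sqrt q.$$

If the truncated probability of the event tends to zero, then $q$, and hence $p$, tends to zero in probability in the truncated experiment. By the induction hypothesis, $p$ also tends to zero in probability in the true experiment. Taking expectations completes the induction. The case $l=T$, applied to (5.3), proves the theorem. ∎

## 6. Embedding the auxiliary problem.

In this section, $P:\mathbb R^d\to\mathbb R^d$ has the least Lipschitz constant $L$, and we assume that

$$\|P(z)\|\le\|z\|,\qquad 1/L<\theta<1,\qquad J=P'(z_0)\text{ is not symmetric for some }z_0. \tag{6.1}$$

After renumbering the coordinates, $J_{21}\ne J_{12}$. We shall reduce (5.1) to the equation

$$x=P(b+Ex+r),\qquad E=E^\top,\quad\|E\|\le\theta,\quad\|r\|\le\varepsilon\|b\|. \tag{6.2}$$

The construction borrows an idea from circuit design. From copies of $P$ we build a limiter, which supplies $\sigma$, an amplifier, which compensates for the small norm of $E$, and an isolator, which compensates for its symmetry.

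We begin with the limiter. By (6.1), $P$ is not affine. Hence there are points $z_1,z_2$ and unit vectors $e',f'$ with $f'^\top(P'(z_1)-P'(z_2))e'\ne0$. In $\mathbb R^{4d}$, put

$$\bar z=(z_1,z_2,z_1,z_2),\qquad u=\tfrac12(e',e',-e',-e'),\qquad v=\tfrac12(f',-f',-f',f').$$

The function $\sigma_0(t)=v^\top P(\bar z+tu)$ is odd, $L$-Lipschitz, and bounded by $L\|z_1-z_2\|$, and $\sigma_0'(0)\ne0$. We apply sections 4 and 5 to

$$\sigma(t)=\sigma_0(\mu t),\qquad\mu=2/\sigma_0'(0).$$

This fixes $\beta$, $\psi$, and $\delta_*$.

The amplifier uses feedback just below the critical strength. Its response is then unique and has a large derivative somewhere, while its growth at infinity remains moderate.

**Lemma 6.1.** *For arbitrarily large $G$ there is a symmetric matrix $Q$ with $\|Q\|<1/L$ and the following properties. The unique solution $x=\Psi(h)$ of $x=P(Qx+h)$ is $2G$-Lipschitz in $h$ and satisfies $\|\Psi(h)\|\le\|h\|/(1-\theta)$. Moreover, $\Psi'(h_0)e=Gf$ for some point $h_0$ and unit vectors $e,f$.*

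*Proof.* For small $\iota>0$, choose $z\ne z'$ so that $\Delta z=z-z'$ and $\Delta x=P(z)-P(z')$ satisfy $\|\Delta x\|=L'\|\Delta z\|$ with $L'\ge(1-\iota)L$. Let $H$ be a Householder reflection, or the identity, such that $H\Delta x=L'\Delta z$. Put $Q=(1-\iota)H/L$.

The contraction principle defines a Lipschitz map $\Psi$. The growth bound follows from $\|x\|\le\theta\|x\|+\|h\|$.

We have $\Psi(z-QP(z))=P(z)$, and likewise for $z'$. The two arguments differ by $(1-(1-\iota)L'/L)\Delta z$, whose norm is at most $2\iota\|\Delta z\|$. Thus $\operatorname{Lip}\Psi\ge(1-\iota)L/(2\iota)$. By Rademacher's theorem, there is $h_0$ with $G:=\|\Psi'(h_0)\|\ge\frac12\operatorname{Lip}\Psi$. Take the corresponding singular vectors for $e$ and $f$. ∎

Put $\delta=\delta_*/4$, $c_1=L+1/(1-\theta)$, and $c_2=2\|\sigma_0\|_\infty+L$. Fix $\omega>0$ and define $\gamma\ne0$ so that

$$c_1\omega\le\tfrac13,\qquad\omega+2L\omega^2\le\tfrac12(\theta-1/L),\qquad\gamma=\omega^2(J_{21}-J_{12}).$$

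Then $c_1\ge2$, $L\omega\le1/3$, and $L|\gamma|\le2/9$. The remaining parameters will be chosen in the order $G\ge2c_1$, $K_1$, $K_2$, $\varepsilon$, all independently of $m$ and $M$.

The vector $x$ consists of $m$ *cells*. Each cell contains $K_1$ amplifier segments $x_k$, $K_2$ isolator segments $x_k'$, and four limiter segments forming $x''\in\mathbb R^{4d}$. In each cell, define

$$X=\frac1{\sqrt{K_1}}\sum_k\big(x_k-\Psi(h_0)\big),\qquad Y=\frac1{\sqrt{K_2}}\sum_k\big(x_k'-P(z_0)\big),$$

$$p=f^\top X,\qquad q=u^\top\big(x''-P(\bar z)\big),\qquad s=v^\top x''.$$

Let $\tilde p,w\in\mathbb R^m$ collect the values $e^\top X$ and $s+\beta$, respectively, over all cells. Given $M$ with $\|M\|\le3$, put $N=\mu M/(\gamma G)$ and introduce the quadratic function

$$\begin{aligned}\Theta(x)=\tilde p^\top Nw+\sum_{\rm cells}\Big[&\sum_k\big(\tfrac12x_k^\top Qx_k+h_0^\top x_k\big)+\sum_kz_0^\top x_k'+\bar z^\top x''\\&+\omega(pY_1+qY_2)-\tfrac{\omega^2}2\big(J_{11}p^2+2J_{12}pq+J_{22}q^2\big)\Big].\end{aligned}$$

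Define $b$ and the symmetric matrix $E$ by $\nabla\Theta(x)=b+Ex$. The gradients of $p,q,Y_1,Y_2$ are orthonormal, and so are those of $e^\top X$ and $s$. Thus, for large $G$,

$$\|E\|\le\|Q\|+\omega+2L\omega^2+\|N\|\le\theta.$$

Let $x$ satisfy (6.2), and fix a cell. Let $\alpha$ and $\zeta$ be its entries in $Nw$ and $N^\top\tilde p$, and let $\nu$ be the norm of its part of $r$. With the coordinate vectors $e_1,e_2\in\mathbb R^d$, put $\xi=Y-\omega J(pe_1+qe_2)$. Differentiating $\Theta$, we can rewrite (6.2) as

$$\begin{aligned}x_k&=\Psi\big(h_0+K_1^{-1/2}(\alpha e+\omega\xi_1f)+r_k\big),\\x_k'&=P\big(z_0+K_2^{-1/2}\omega(pe_1+qe_2)+r_k'\big),\\x''&=P\big(\bar z+(\gamma p+\omega\xi_2)u+\zeta v+r''\big).\end{aligned}\tag{6.3}$$

If $\xi$, $\zeta$, and $\nu$ are negligible, the signal passes in one direction, from $\alpha$ to $p\approx G\alpha$ and then to $s\approx\sigma_0(\gamma p)$. The next lemma controls all solutions, including those far from the points of linearization.

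**Lemma 6.2.** *For each $G\ge2c_1$ from Lemma 6.1, there are $K_1,K_2$ such that (6.3) implies*

$$\|X\|\le\delta+2G|\alpha|+4c_1|\zeta|+3G\nu, \tag{6.4}$$

$$|s-\sigma_0(\gamma G\alpha)|\le\delta+c_2(|\alpha|+|\zeta|+\nu)+2G\nu. \tag{6.5}$$

*Proof.* Put $\tau=|\alpha|+|\zeta|+\nu$. By differentiability at $h_0$, we can choose $K_1$ so that

$$\big\|\sqrt{K_1}\big(\Psi(h_0+\alpha e/\sqrt{K_1})-\Psi(h_0)\big)-G\alpha f\big\|\le\delta\quad\text{for }|\alpha|\le1. \tag{6.6}$$

Put $D=2\sqrt{K_1}\|h_0\|/(1-\theta)$. The growth bound on $\Psi$ and the Lipschitz continuity of $P$ give

$$\begin{aligned}\|X\|&\le D+(|\alpha|+\omega\|\xi\|+\nu)/(1-\theta),\\\|\xi\|&\le2L\omega(|p|+|q|)+L\nu,\\|q|&\le L(|\gamma||p|+\omega\|\xi\|+|\zeta|+\nu).\end{aligned}$$

Since $|p|\le\|X\|$, the sum $\Sigma=\|X\|+|q|$ satisfies $\Sigma\le D+\frac43c_1\tau+\frac49\Sigma$. Hence

$$\|X\|+|q|\le2D+3c_1\tau. \tag{6.7}$$

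This bound does not depend on $K_2$. By differentiability at $z_0$ and the second line of (6.3), we can therefore choose $K_2$ so that $\|\xi\|\le\delta/G+L\nu$ whenever $\tau\le D+1$. Then

$$2G(\omega\|\xi\|+\nu)\le\delta+3G\nu\quad\text{for }\tau\le D+1. \tag{6.8}$$

If $\tau\le D+1$, then (6.4) follows from (6.8) and $\|X\|\le2G(|\alpha|+\omega\|\xi\|+\nu)$. Otherwise, (6.7) gives $\|X\|\le4c_1\tau$, which also implies (6.4).

The last line of (6.3) yields

$$|s-\sigma_0(\gamma p+\omega\xi_2)|\le L(|\zeta|+\nu). \tag{6.9}$$

If $\tau>1$, the left-hand side of (6.5) is therefore at most $c_2\tau$. If $\tau\le1$, then (6.6) and (6.8) give $|p-G\alpha|\le2\delta+3G\nu$. Using (6.8), (6.9), and $L\le G/2$, we obtain

$$|s-\sigma_0(\gamma G\alpha)|\le\tfrac29(2\delta+3G\nu)+\tfrac14(\delta+3G\nu)+L|\zeta|.$$

This proves (6.5). ∎

**Theorem 6.3.** *Assume (6.1). There are $G,K_1,K_2$, and $\varepsilon>0$, independent of $m$ and of $M$ with $\|M\|\le3$, such that every solution $x$ of (6.2), with $E$ and $b$ constructed above, determines a solution $w$ of (5.1). The vector $b$, and each product with $E$, can be computed from one product with $M$ and one with $M^\top$.*

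*Proof.* Let bars denote root mean squares over the cells, and put $c_3=3|\mu/\gamma|$, so that $\|N\|\le c_3/G$. Once $G,K_1,K_2$ are fixed, $\|b\|/\sqrt m$ is bounded independently of $m$ and $M$. We can thus choose $\varepsilon$ so that $\bar\nu\le\delta/G$. By (6.4), (6.9), and $\beta,\delta\le1$,

$$\bar\alpha\le\frac{c_3}G\|w\|_m,\qquad\bar\zeta\le\frac{c_3}G\big(4+2c_3\|w\|_m+4c_1\bar\zeta\big),\qquad\|w\|_m\le\|\sigma_0\|_\infty+2+L\bar\zeta.$$

The constants here do not depend on $G$, $K_1$, or $K_2$. Hence $\bar\alpha+\bar\zeta=O(1/G)$ for large $G$. Since $\gamma GNw=\mu Mw$, inequality (6.5) gives

$$\|w-\psi(Mw)\|_m\le3\delta+O(1/G)\le\delta_*$$

for sufficiently large $G$. The last statement holds because $M$ enters $\Theta$ only through $\tilde p^\top Nw$. ∎

## 7. Necessary and sufficient conditions for optimality.

We call a class *hard* if there are $\varepsilon,c>0$ with the following two properties.

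- For all large $n$, every deterministic algorithm needs at least $cn$ products to find an $\varepsilon$-solution of some problem of dimension $n$.
- No randomized algorithm finds $\varepsilon$-solutions of all problems, each with probability at least $1/2$, using a bounded number of products.

**Theorem 7.1.** *Let $\mathcal G$ be admissible. If $\mathcal G$ is variational or satisfies (1.3), then $\mathcal P_0$ has a deterministic optimal algorithm. Otherwise $\mathcal P_0$ is hard.*

*Proof.* The first statement follows from Theorem 3.1. In the remaining case, take $a,R'$ from Lemma 2.3(ii), and put $P(z)=P_a(az)$ and $\theta=R'/a$. Then (6.1) holds by (2.1) and Lemmas 2.3 and 2.4.

With $E$ and $b$ from Theorem 6.3, consider the matrix $A=a(I-E)$ and the right-hand side $ab$. The spectrum of $A$ lies in $[a-R',a+R']$, and every $\varepsilon$-solution satisfies (6.2). An algorithm that uses $T$ products with $A$ therefore solves (5.1) with $2T+2$ products.

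The dimension is $md(K_1+K_2+4)$. Other dimensions are obtained by adding uncoupled free variables with zero right-hand side. Theorems 5.1 and 5.2 complete the proof. ∎

**Theorem 7.2.** *Let $\mathcal G$ be admissible. If $\mathcal G$ is variational or satisfies (1.2), then $\mathcal P$ has a deterministic optimal algorithm. Otherwise $\mathcal P$ is hard, even when $C$ has full row rank and its condition number is bounded by a constant depending only on $\mathcal G$, $a_{\min}$, and $a_{\max}$.*

*Proof.* Only the second statement remains to be proved. Since (1.2) fails, it also fails when $a_{\min}$ is replaced by some $a'\in(a_{\min},a_{\max})$. By (2.2), the circle condition fails on $[a',a'']$ for some $a''\ge a_{\max}$. The law is admissible for this interval. By Theorem 7.1, the problems without equality constraints whose matrices $H$ have their spectrum in $[a',a'']$ form a hard class.

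Choose a polynomial $\pi$ so close to $\sqrt{(t-a')/a_{\min}}$ that

$$a_{\min}\le t-a_{\min}\pi(t)^2\le a_{\max}\qquad\text{for }t\in[a',a''].$$

Put $\chi=(1+\max_{[a',a'']}\pi^2)^{-1/2}$. Add a vector $\tilde x$ of free variables with zero right-hand side, and define

$$A=\begin{pmatrix}H-a_{\min}\pi(H)^2&0\\0&a_{\min}I\end{pmatrix},\qquad C=\chi\begin{pmatrix}\pi(H)&-I\end{pmatrix}.$$

This problem belongs to $\mathcal P$, and the singular values of $C$ lie in $[\chi,1]$. Each product with $A$, $C$, or $C^\top$ needs a bounded number of products with $H$.

For an $\varepsilon$-solution, the three vectors

$$(H-a_{\min}\pi(H)^2)x-b+y+\chi\pi(H)\lambda,\qquad a_{\min}\tilde x-\chi\lambda,\qquad\pi(H)x-\tilde x$$

have norms $O(\varepsilon\|b\|)$. Eliminating $\tilde x$ and $\lambda$ gives $\|Hx-b+y\|=O(\varepsilon\|b\|)$. Both lower bounds therefore transfer for a sufficiently small fixed $\varepsilon$. ∎

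## 8. Applications to particular laws.

Every admissible scalar law is variational by Lemma 2.4. It therefore admits an optimal algorithm, even when (1.1) has many solutions. For vector laws, both outcomes occur.

*Example 8.1 (softening laws).* Let $y=\varphi(x)$, where $x^\top\varphi(x)\ge0$ and $\operatorname{Lip}\varphi<a_{\max}$. This law is admissible by the contraction principle. By Theorem 7.2, $\mathcal P$ has an optimal algorithm if and only if $\varphi'$ is symmetric almost everywhere, or $\varphi'+\varphi'^\top+2a_{\min}I$ is positive semidefinite almost everywhere.

Suppose that $d\ge2$ and that $\varphi$ satisfies only the first condition. Then adding an arbitrarily small nonzero skew-symmetric linear term to $\varphi$ makes the class hard.

*Example 8.2 (Coulomb friction).* Split the segments into normal and tangential parts. The law with friction coefficient $F>0$ reads

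$$x_\nu\ge0,\quad y_\nu\le0,\quad x_\nu y_\nu=0,\quad\|x_\tau\|\le Fx_\nu,\quad x_\tau^\top y_\tau=Fx_\nu\|y_\tau\|.$$

For every $a>0$, the vector $aP_a(z)$ consists of $z_\nu^+=\max\{z_\nu,0\}$ and the projection of $z_\tau$ onto the ball of radius $Fz_\nu^+$. Its Jacobian is $0$ in separation and $I$ in stick. In slip, with $t=z_\tau/\|z_\tau\|$, it equals

$$\begin{pmatrix}1&0\\Ft&\dfrac{Fz_\nu}{\|z_\tau\|}(I-tt^\top)\end{pmatrix}.$$

Thus the law is admissible and $L_a=\sqrt{1+F^2}/a$. It is not variational, because this matrix is not symmetric.

Put $\kappa=a_{\max}/a_{\min}$. By (2.2) and Theorem 7.1, $\mathcal P_0$ has an optimal algorithm if and only if

$$\sqrt{1+F^2}\;\frac{\kappa-1}{\kappa+1}\le1.$$

This inequality fails for large $\kappa$, so (1.2) fails as well. Hence $\mathcal P$ is hard for every $F>0$. The optimality theorem of [5], with its general matrices and equality constraints, cannot be extended to Coulomb friction with any positive coefficient.

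## 9. Comments and conclusions.

For dissipative laws with Lipschitz resolvents, we have determined when spectral bounds suffice for optimality. The deterministic complexity has no intermediate regime: it is either bounded for every fixed tolerance, or grows linearly with the dimension for some fixed tolerance. Randomization does not enlarge the family of laws that admit optimal algorithms.

The results have the following limits. The tolerance in the lower bounds depends on the law and the spectral interval, and it may be very small. The hard matrices are in general dense, so the theorems do not exclude scalable methods that exploit the entries or the geometry of a particular discretization. For randomized algorithms we have proved that the number of products is unbounded, but we have not determined its growth. Finally, the powers of $\varepsilon$ in Theorem 3.1 are not claimed to be sharp.
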